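# Worst-case local rates of an unrestarted three-term conjugate gradient algorithm with exact line searches: ω = 1 is not the best parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Andrei's three-term algorithm TTSCAL contains a parameter $\omega>1/2$, which is set to $1$ by matching the search direction to the Newton direction. We ask which value gives the best worst-case asymptotic rate on uniformly convex $C^2$ functions. We assume exact line searches and no restarts, and let the condition number $\kappa$ of the Hessian at the minimizer tend to infinity. In three variables the worst-case convergence factor of the function values is $1-(U+o(1))/\kappa$, where $U=4(2\omega-1)/\max\{\omega-1,\omega/2\}$. The unique best value there is $\omega=2$, with constant $12$, against $8$ for the conjugate gradient value $\omega=1$. For $\omega\le1$ the same formula gives the worst case over all dimensions. Uniformly in the dimension, the constant exceeds $8$ for each $\omega\in(1,5]$ and exceeds $9$ for $\omega=7/5$. The latter guarantee is better than that of minimizing the true-Hessian model over the same three vectors. The exact constant for $\omega>1$ in more than three variables remains open.*

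**Keywords:** Three-term conjugate gradient algorithms, Generalized secant equation, Memoryless Broyden class, Worst-case rate of convergence

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable and uniformly convex, with minimizer $x^*$. A three-term conjugate gradient algorithm computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k,\qquad d_0=-g_0,\tag{1.2}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In TTSCAL, Andrei [2] obtains $a_k$ and $b_k$ from a quadratic model whose matrix satisfies $B_{k+1}s_k=\omega^{-1}y_k$, with $\omega>1/2$. A formal comparison with the Newton direction then selects $\omega=1$ as the best value. With exact line searches this gives the Hestenes–Stiefel algorithm [7].

On a quadratic started with $d_0=-g_0$, no other value can do better, since conjugate gradients minimize over the Krylov subspace. On a general function, however, the algorithm reaches the nearly quadratic region around $x^*$ with an inherited direction. Is $\omega=1$ still the best value there?

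Crowder and Wolfe [3] and Powell [10] showed that an inherited direction can make conjugate gradients converge only linearly. Golub and Ye [6] derived two-step convergence bounds from local orthogonality. Kuruzov, Dorofeev and Gasnikov [9, §4.5] constructed a slow run for minimization over the plane of $g_{k+1}$ and $s_k$, which on quadratics is the case $\omega=1$. We therefore regard the constant $8$ obtained below for $\omega=1$ as essentially known. The constant of steepest descent is $4$ (see [5]). Das Gupta, Freund, Sun and Taylor [4] studied non-asymptotic worst cases of two-term algorithms.

The other values of $\omega$ turn out to give memoryless Broyden methods. Kolda, O'Leary and Nazareth [8] proved that BFGS is the only limited-memory Broyden method with quadratic termination, which again favours $\omega=1$. We know of no earlier result in which another member of the class has a better worst-case rate.

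In this paper we show that some members do, for exact line searches without restarts and for large condition numbers. Section 2 describes the direction and reduces the question to quadratics. Section 3 constructs slow runs. Section 4 proves that these runs give the sharp constant in three variables, and over all dimensions when $\omega\le1$. It also proves a dimension-free improvement on conjugate gradients for $1<\omega\le5$. Section 5 compares the constants.

## 2. The search direction and the reduction to quadratics

Throughout, $\alpha_k$ minimizes $f$ along $d_k$, so $g_{k+1}^Ts_k=0$. The acceleration step of [2] then has no effect. The Powell restart is omitted. Formulas (2.11) and (2.12) of [2] become

$$d_{k+1}=-g_{k+1}+\phi\,\frac{y_k^Tg_{k+1}}{y_k^Ts_k}\,s_k+(1-\phi)\,\frac{y_k^Tg_{k+1}}{y_k^Ty_k}\,y_k,\qquad \phi=\frac{\omega}{2\omega-1}.\tag{2.1}$$

(The last denominator is misprinted as $y_k^Ts_k$ in formula (2.14) of [2].) This is $\phi$ times the memoryless BFGS direction plus $1-\phi$ times the memoryless DFP direction. The range $\omega>1/2$ corresponds to $\phi>1/2$, but we allow every fixed $\phi>0$.

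Let $R_n(\phi,\kappa)$ be the supremum of the convergence factor

$$\limsup_{k\to\infty}\,\bigl(f(x_k)-f(x^*)\bigr)^{1/k}$$

over all starting points and all $f$ as in (1.1) for which $\nabla^2f(x^*)$ has condition number at most $\kappa$. A terminating run has factor $0$. Put

$$R=\sup_nR_n,\qquad C(\phi)=\liminf_{\kappa\to\infty}\kappa\bigl(1-R(\phi,\kappa)\bigr),\qquad U(\phi)=\frac4{\max\{1-\phi,\ \phi/2\}}.\tag{2.2}$$

A larger constant means faster convergence. We also write

$$\varepsilon=1-\phi,\qquad \tau_k=\frac{y_k^Tg_{k+1}}{\|y_k\|^2},\qquad h_{k+1}=g_{k+1}-\varepsilon\tau_ky_k,\tag{2.3}$$

so that $d_{k+1}=-h_{k+1}+a_ks_k$.

A *quadratic run* is a sequence generated by (2.1) with exact line searches on $Q(x)=\frac12x^TAx$, $A\succ0$, where $d_0$ is an arbitrary descent direction.

**Proposition 2.1.** *For $k\ge1$,*

$$y_{k-1}^Td_k=0,\qquad -g_k^Td_k=g_k^Th_k\ge\min\{1,\phi\}\|g_k\|^2.\tag{2.4}$$

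*In a quadratic run we have in addition, with $c_0=\min\{\phi,1/\phi\}$,*

$$s_k^TAs_{k-1}=0,\qquad g_{k+1}^Th_k=0,\qquad \|y_k\|\ge c_0\|g_k\|\qquad(k\ge1),\tag{2.5}$$

$$(g_k^Th_k)\,s_k^TAs_{k-2}=-(s_k^TAs_k)\,h_k^Ty_{k-2}\qquad(k\ge2).\tag{2.6}$$

**Proof.** The first relation is immediate from (2.1). The vector $h_k$ is obtained from $g_k$ by multiplying its component along $y_{k-1}$ by $\phi$. This gives the rest of (2.4), and also $\|h_k\|\le\max\{1,\phi\}\|g_k\|$.

On a quadratic, $y_{k-1}^Td_k=0$ means $s_k^TAs_{k-1}=0$. Hence $g_{k+1}$ is orthogonal to both $d_k$ and $s_{k-1}$, and so to $h_k$. Then $g_k^Th_k=-y_k^Th_k\le\|y_k\|\|h_k\|$, which completes (2.5). Finally, $s_k^TAs_k=\alpha_kg_k^Th_k$ and $s_k^TAs_{k-2}=-\alpha_kh_k^Ty_{k-2}$, which give (2.6). ■

**Proposition 2.2.** *Let $q_N$ be the supremum of $Q(x_N)/Q(x_0)$ over quadratic runs in $\mathbb R^n$ with condition number at most $\kappa$. Then $R_n(\phi,\kappa)\le q_N^{1/N}$.*

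**Proof.** Take an infinite run on $f$, with $x^*=0$ and $f(x^*)=0$. On the compact level set, $y_k^Ts_k/(\|y_k\|\|s_k\|)$ is bounded away from zero, so $\|d_k\|=O(\|g_k\|)$. By (2.4) the angle between $d_k$ and $-g_k$ stays away from $\pi/2$, and therefore $x_k\to0$.

Suppose that $f(x_{k+N})/f(x_k)\to\ell>0$ along a subsequence. Divide $x_{k+j}$, $g_{k+j}$ and $d_{k+j}$, $0\le j\le N$, by $f(x_k)^{1/2}$. Along a further subsequence they converge to $\bar x_j\ne0$, $A\bar x_j$ and $\bar d_j$, where $A=\nabla^2f(0)$.

For $j<N$ we have $\bar d_j^TA\bar x_j<0=\bar d_j^TA\bar x_{j+1}$. So the limiting steps are nonzero exact steps along $\bar d_j$, and (2.1) passes to the limit. Thus $(\bar x_j)$ is a quadratic run and $\ell\le q_N$. Hence $\limsup f(x_{k+N})/f(x_k)\le q_N$, which implies the claim. ■

Conversely, inherited directions do arise from the standard start.

**Proposition 2.3.** *Let $(\bar x_k)$ be an infinite quadratic run whose first step $s$ is not an eigenvector of $A$. There are a uniformly convex $C^\infty$ function $f$, equal to $Q$ near $0$, and a starting point such that the algorithm with $d_0=-g_0$ gives $x_{k+1}=\bar x_k$ for all $k\ge1$.*

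**Proof.** Put $y=As$, $x_2=\bar x_1$ and $E=\{z:Q(z)\le Q(x_2)\}$. Let $p$ be the unit vector along the component of $s$ orthogonal to $y$. Fix $M_1>0$ so large that $x_1=x_2-M_1s$ satisfies $y^T(z-x_1)>0$ on $E$. Then fix $M_0>0$ with $M_0+p^T(z-x_1)>0$ on $E$.

For large $M$ put $g_1=Ax_2-My$, and let $p_M$ be the unit vector along the component of $s$ orthogonal to $g_1$. Define

$$x_0=x_1-M_0p_M,\qquad g_0=-\frac{M\,y^Ts}{p_M^Ts}\,p_M,$$

and the affine functions

$$\ell_1(z)=1+(g_1-Ax_1)^T(z-x_1),\qquad \ell_0(z)=1+|\ell_1(x_0)|+(g_0-Ax_0)^T(z-x_0).$$

As $M\to\infty$, we have $p_M\to p$, and $\ell_1(x_0)$ stays bounded because $g_1^Tp_M=0$. Hence $\ell_1\to-\infty$ uniformly on $E$, and $\ell_0\to-\infty$ uniformly on $E\cup\{x_1\}$. For large $M$, the convex function $\max\{0,\ell_0,\ell_1\}$ therefore equals $0$ near $E$ and equals $\ell_i$ near $x_i$. Mollify it with an even nonnegative kernel of small support and add $Q$. The result $f$ is uniformly convex, equals $Q$ near $E$, and has gradients $g_0,g_1$ at $x_0,x_1$.

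The first search ends at $x_1$, because $g_1^Tp_M=0$. Both $d_1$ and $s$ are descent directions at $x_1$, lie in the plane of $g_1$ and $p_M$, and are orthogonal to $y_0$. So $d_1$ is a positive multiple of $s$, and the second search ends at $x_2$. Finally, $s_1=M_1s$ and $y_1=My$, and (2.1) is unchanged when $s_k$ or $y_k$ is rescaled. From $x_2$ on, the algorithm follows the given run, which stays in $E$. ■

## 3. Slowly convergent runs

For $\phi=1$, the coordinates used in the next proof appear in [9, §4.5]. So does the idea of entering a slow run through a convex perturbation.

**Proposition 3.1.** *For every $\phi>0$, $\ \limsup_{\kappa\to\infty}\kappa(1-R_3(\phi,\kappa))\le U(\phi)$.*

**Proof.** In $\mathbb R^3$ let $A=I+cuu^T$, with $\|u\|=1$, $c>-1$ and $c\neq0$. For $0<|r|<1$ put

$$Y=\frac{1+r}{3+r},\qquad Z=1-2Y=\frac{1-r}{3+r},\qquad c'=c\,\frac{1+\phi cY}{1+cY}.$$

Suppose that $c'Z=r$, that is,

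$$c(1-r)\,[3+r+\phi c(1+r)]-r(3+r)\,[3+r+c(1+r)]=0.\tag{3.1}$$

Let $e$ and $v$ be the unit vectors along $A^{1/2}s_{k-1}$ and $A^{1/2}x_k$. They are orthogonal. Complete them to an orthonormal frame $(t,e,v)$, and suppose that the coordinates of $u$ satisfy

$$u_t^2=u_e^2=Y,\qquad u_v^2=Z.\tag{3.2}$$

This can be arranged at $k=1$ by the choice of $x_0$ and $d_0$. By (2.1), $A^{1/2}d_k$ is parallel to

$$Av-\phi(e^TAv)e-\varepsilon\frac{e^TAv}{e^TAe}Ae=(1+r)v+c'u_tu_v\,t.$$

The squared norm of this vector is $(1+r)^2+r^2Y/Z=Y/Z$. The exact line search therefore gives

$$Q(x_{k+1})=r^2Q(x_k).$$

The next frame has $t'=\pm e$ and $v'=\pm(Z/Y)^{1/2}\bigl(c'u_tu_v\,v-(1+r)t\bigr)$. Hence $u_{t'}^2=Y$ and $u_{v'}^2=(Z/Y)u_t^2=Z$. So (3.2) holds at every iteration. Since $0<Y<1$, the first step is not an eigenvector, and Proposition 2.3 applies.

It remains to solve (3.1) for large $\kappa$. In both cases below, $A$ has condition number $\kappa$.

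(a) Take $c=\kappa-1$ and $r=1-h/\kappa$. The left side of (3.1), divided by $\kappa$, tends to $2\phi h-8$. By the intermediate value theorem there are solutions with $h\to4/\phi$, so $\kappa(1-r^2)\to8/\phi$.

(b) If $\phi<1$, take $c=-1+1/\kappa$ and $r=-1+h/\kappa$. The left side of (3.1), multiplied by $\kappa$, tends to $4-2\varepsilon h$. There are solutions with $h\to2/\varepsilon$, so $\kappa(1-r^2)\to4/(1-\phi)$.

The smaller of the available limits is $U(\phi)$. ■

For comparison, consider the most faithful way of imitating the Newton direction with the three vectors of (1.2). The *subspace Newton algorithm* starts with $d_0=-g_0$, uses exact line searches, and takes

$$d_k=\arg\min\left\{g_k^Td+\tfrac12d^T\nabla^2f(x_k)d:\ d\in\operatorname{span}(g_k,s_{k-1},y_{k-1})\right\}.$$

It is an idealized, true-Hessian form of the subspace approach of [1, 11]. We need only one example.

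**Proposition 3.2.** *For every $\kappa>1$ there is a uniformly convex $C^\infty$ function on $\mathbb R^4$, with condition number $\kappa$ at the minimizer, on which a run of the subspace Newton algorithm has convergence factor greater than $1-9/\kappa$.*

**Proof.** For $0<r<1$ let $\xi_1>0>\xi_2$ be the roots of $2\xi^2-r\xi-1=0$. They lie in $(-1,1)$. Write $\xi_j=\cos\theta_j$, $z_j=re^{i\theta_j}$ and $\lambda_j=|1-z_j|^2$. Then

$$\cos2\theta_j=r\xi_j,\qquad \xi_j-r=\lambda_j\xi_j,\qquad \lambda_1+\lambda_2=2+r^2,\qquad\lambda_1\lambda_2=1-r^2.$$

On $\mathbb R^4=\mathbb C^2$ take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and

$$g_k=\bigl(\sqrt{-\xi_2}\,z_1^k,\ \sqrt{\xi_1}\,z_2^k\bigr),\qquad x_k=A^{-1}g_k.$$

Then $s_k=-g_k+r^2s_{k-1}$. Each of $g_{k+1}^Tg_k$, $g_{k+1}^Tg_{k-1}$ and $g_{k+1}^Ts_k$ is a multiple of $(-\xi_2)\xi_1+\xi_1\xi_2=0$. Hence $x_{k+1}$ minimizes $Q$ on $x_k+\operatorname{span}(g_k,s_{k-1},y_{k-1})$, and also on $x_k+\operatorname{span}(g_k,s_{k-1})$.

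To enter this run, start at $x_1-M_1s_0$ with gradient $-Ms_0$. Choosing first $M_1$ and then $M$ large, we realize these data as in Proposition 2.3, with a single affine function.

The convergence factor is $r^2$. The ratio $\kappa=\lambda_2/\lambda_1$ takes every value in $(1,\infty)$, and $\kappa(1-r^2)=\lambda_2^2<9$. ■

## 4. Convergence analysis

We first describe the limits of slow quadratic runs as $\kappa\to\infty$.

A *configuration of length $N$* consists of two families of Euclidean vectors, $g_0,\dots,g_N$ and $S_0,\dots,S_{N-1}$. Put $y_k=g_{k+1}-g_k$ and $\sigma_k=\|S_k\|^2$, and define $\tau_k,h_k$ by (2.3). We require:

- **(C1)** $\|\sum t_jg_j\|\ge|\sum t_j|$ for all real $t_j$.
- **(C2)** $\|\sum t_jy_j\|\le\|\sum t_jS_j\|$ for all real $t_j$.
- **(C3)** $\|y_k\|\ge c_0\|g_k\|$ for $0\le k<N$.
- **(C4)** $S_k^TS_{k-1}=0$ and $g_{k+1}^Th_k=0$ for $1\le k<N$.
- **(C5)** $(g_k^Th_k)\,S_k^TS_{k-2}=-\sigma_k\,h_k^Ty_{k-2}$ for $2\le k<N$.

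By (C1) and (C3), $\|y_k\|\ge c_0$, so $\tau_k$ is well defined. The *total decrease* is $\Sigma=\sum\sigma_k$. A configuration is *planar* if the $S_k$ span a space of dimension at most two.

**Proposition 4.1.** *If all configurations satisfy $\Sigma\ge\Gamma N-o(N)$, uniformly as $N\to\infty$, then $C(\phi)\ge\Gamma$. If all planar configurations do, then $\liminf_{\kappa\to\infty}\kappa(1-R_3(\phi,\kappa))\ge\Gamma$.*

**Proof.** Fix $N$, and let $q(\kappa)$ be the supremum of $q_{N+1}$ over the dimensions considered. Proposition 2.2 gives $1-R\ge(1-q)/(N+1)$, and likewise for $R_3$. It suffices to show that if $\Sigma^*=\liminf\kappa(1-q(\kappa))$ is finite, then some configuration of length $N$, planar when $n=3$, has $\Sigma\le\Sigma^*$.

Choose quadratic runs that approach this lower limit. Discard the first point of each and renumber. Rescale so that the spectrum of $A$ lies in $[1/\kappa,1]$ and $x_0^TAx_0=\kappa$. With $S_k=A^{1/2}s_k$ we have

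$$\sum_{k<N}\sigma_k=\kappa\bigl(1-Q(x_N)/Q(x_0)\bigr)\le\Sigma^*+o(1).$$

Condition (C2) holds because $y_k=A^{1/2}S_k$, and (C3)–(C5) hold by Proposition 2.1. The Gram matrices of the two families are thus bounded, and we pass to a subsequence on which they converge. Moreover,

$$\Bigl\|\sum t_jg_j\Bigr\|\ge\kappa^{-1/2}\Bigl\|A^{1/2}\sum t_jx_j\Bigr\|=\Bigl|\sum t_j\Bigr|+O(\kappa^{-1/2}).$$

So (C1) holds in the limit. The limiting $y_k$ are then nonzero, and the other conditions pass to the limit.

Finally, $x_0^TAs_k=-\sum_{j\le k}S_j^TS_k$ is bounded. Hence the unit vector $\kappa^{-1/2}A^{1/2}x_0$ becomes orthogonal to every $S_k$, and for $n=3$ the limit is planar. ■

All the constants $\Gamma$ below are at most $12$, so from now on we assume $\Sigma\le12N$. Define weights

$$w_k=\min\Bigl\{1,\ \frac{k-1}{\sqrt N},\ \frac{N-1-k}{\sqrt N}\Bigr\}\quad(1\le k\le N-1),\qquad w_k=0\ \text{ otherwise}.$$

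Then $\sum w_k=N-O(\sqrt N)$ and $|w_{k+1}-w_k|\le N^{-1/2}$. We write $X_k\simeq X'_k$ if $\sum w_k(X_k-X_k')=O(\sqrt N)$, with a constant depending only on $\phi$.

Each of $\sigma_k$, $\|y_k\|^2$ and $\|g_k\|^2$ is $O(\sigma_k)$, so each is equivalent to its shift by one index. In particular, with $\vartheta_k=\tau_k-\frac12$,

$$2\vartheta_k\|y_k\|^2=\|g_{k+1}\|^2-\|g_k\|^2\simeq0,\qquad \vartheta_{k-1}\|y_{k-1}\|^2\simeq0.\tag{4.1}$$

**Theorem 4.1.** *For every $\phi>0$, the unrestarted algorithm with exact line searches in three variables satisfies*

$$\lim_{\kappa\to\infty}\kappa\bigl(1-R_3(\phi,\kappa)\bigr)=U(\phi).$$

*This constant attains its maximum $12$ only at $\phi=2/3$, that is, at $\omega=2$.*

**Proof.** By Propositions 3.1 and 4.1 it suffices to bound $\Sigma$ for planar configurations. There $S_{k+2}$ is a multiple of $S_k$, and by (C2) $y_{k+2}$ is the same multiple of $y_k$. Thus

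$$y_k=Y_ku_k,\qquad\sigma_k=p_kY_k^2,$$

where $Y_k$ is real, and the unit vectors $u_k$ and the numbers $p_k$ depend only on the parity of $k$. Choose the signs so that $\gamma=u_0^Tu_1\in[0,1]$. Applying (C2) to $u_0+u_1$ gives

$$p_0+p_1\ge2(1+\gamma).\tag{4.2}$$

Write $g_0=g^\perp+W_{-2}u_0+W_{-1}u_1$, with $g^\perp$ orthogonal to $u_0,u_1$, and set $W_k=W_{k-2}+Y_k$. Then

$$g_{k+1}=g^\perp+W_ku_k+W_{k-1}u_{k-1}.$$

Since $g^\perp$ is an affine combination of the $g_j$, we have $\|g^\perp\|\ge1$. The relation $g_{k+2}^Th_{k+1}=0$ reads

$$\|g^\perp\|^2+\phi(W_k+\gamma W_{k-1})(W_k+\gamma W_{k+1})+(1-\gamma^2)W_{k-1}W_{k+1}=0.$$

Put $\mu=\phi\gamma^2+1-\gamma^2$ and $\mu'=\phi(1-\gamma^2)/\mu$. Substituting $W_{k\pm1}=\overline W\pm Y_{k+1}/2$ and minimizing over $\overline W$, we get

$$\frac\mu4Y_{k+1}^2\ge1+\phi(W_k+\gamma\overline W)^2+(1-\gamma^2)\overline W^2\ge1+\mu'W_k^2.$$

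Since $Y_k^2\le2W_k^2+2W_{k-2}^2$, it follows that

$$\frac\mu2\bigl(Y_{k-1}^2+Y_{k+1}^2\bigr)\ge4+\mu'Y_k^2\qquad(2\le k\le N-2).\tag{4.3}$$

Let $\mathcal E$ be the smaller of the sums of $w_kY_k^2$ over even $k$ and over odd $k$. Summing (4.3) with weights $w_k$ over the other parity gives

$$(\mu-\mu')\,\mathcal E\ge2N-O(\sqrt N).\tag{4.4}$$

Let $m=\max\{1-\phi,\phi/2\}$. If $\phi\le1$, then $\mu\le1$, so

$$\mu-\mu'\le\phi\gamma^2+(1-\phi)(1-\gamma^2)\le m(1+\gamma^2).$$

If $\phi\ge1$, then $\mu\le\phi$, so $\mu-\mu'\le\phi\gamma^2=2m\gamma^2$. In both cases $\mu-\mu'\le m(1+\gamma)$. By (4.2) and (4.4),

$$\Sigma\ge2(1+\gamma)\mathcal E\ge\frac{4N}m-O(\sqrt N).\qquad■$$

In higher dimensions we apply (C1) to an affine combination of three gradients whose coefficients vary with the iteration. Combining valid inequalities into sums of squares is in the spirit of the performance estimation proofs of [4, 5]. We shall use the following consequence of (C2) and (C4):

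$$\|y_{k-1}\|^2+\|y_k\|^2+2|y_{k-1}^Ty_k|\le\sigma_{k-1}+\sigma_k.\tag{4.5}$$

**Proposition 4.2.** *In any configuration and for real $\lambda,\chi$, the vector $z_k=g_k+\lambda y_k-\chi y_{k-1}$ satisfies*

$$\begin{aligned}1\le\|z_k\|^2={}&\bigl[(1-2\lambda)(1-\tau_k)+\lambda^2\bigr]\|y_k\|^2+\bigl[\varepsilon\tau_{k-1}^2-2\chi\tau_{k-1}+\chi^2\bigr]\|y_{k-1}\|^2\\&+(\varepsilon\tau_{k-1}-2\lambda\chi)\,y_{k-1}^Ty_k.\end{aligned}\tag{4.6}$$

*If $\chi=\chi_0+\chi_1\vartheta_{k-1}$, where $\lambda,\chi_0,\chi_1$ depend only on $\phi$, then*

$$\begin{aligned}\|z_k\|^2\simeq{}&\bigl[(\lambda-\tfrac12)^2+(\chi_0-\tfrac12)^2+\tfrac\varepsilon4\bigr]\|y_k\|^2+(\varepsilon-2\chi_1+\chi_1^2)\,\vartheta_{k-1}^2\|y_{k-1}\|^2\\&+\bigl[\tfrac\varepsilon2-2\lambda\chi_0+(\varepsilon-2\lambda\chi_1)\vartheta_{k-1}\bigr]\,y_{k-1}^Ty_k.\end{aligned}\tag{4.7}$$

**Proof.** The inequality is (C1). We have $g_k^Ty_{k-1}=\tau_{k-1}\|y_{k-1}\|^2$ and $g_k^Ty_k=(\tau_k-1)\|y_k\|^2$. The relation $(g_k+y_k)^Th_k=0$ therefore gives

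$$\|g_k\|^2=(1-\tau_k)\|y_k\|^2+\varepsilon\tau_{k-1}^2\|y_{k-1}\|^2+\varepsilon\tau_{k-1}y_{k-1}^Ty_k.$$

Expanding $\|z_k\|^2$ proves (4.6). For (4.7), substitute $\tau=\frac12+\vartheta$ and use (4.1) together with $\|y_{k-1}\|^2\simeq\|y_k\|^2$. ■

**Theorem 4.2.** *Suppose that $\phi\ge1$ (that is, $1/2<\omega\le1$) or $0<\phi\le1/3$. Then the worst case over all dimensions of the unrestarted algorithm with exact line searches satisfies*

$$\lim_{\kappa\to\infty}\kappa\bigl(1-R(\phi,\kappa)\bigr)=U(\phi).$$

**Proof.** Since $R\ge R_3$, Propositions 3.1 and 4.1 reduce the claim to $\Sigma\ge U(\phi)N-o(N)$.

*Case $\phi\le1/3$.* Take $\lambda=\chi_0=\frac12$ and $\chi_1=\varepsilon$ in (4.7). Then

$$\|z_k\|^2+\varepsilon\phi\,\vartheta_{k-1}^2\|y_{k-1}\|^2\simeq\frac\varepsilon4\|y_k\|^2-\frac\phi2y_{k-1}^Ty_k.$$

Since $\phi/2\le\varepsilon/4$, summation and (4.5) give $\varepsilon\Sigma/4\ge N-O(\sqrt N)$.

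*Case $1\le\phi\le2$.* Take $\lambda=(2-\phi)/4$, $\chi_0=\phi/4$ and $\chi_1=\phi-1$, and put $b=(\phi-1)(4-\phi)/8\ge0$. The three coefficients in (4.7) are

$$\frac\phi8-b,\qquad -8b,\qquad -\frac\phi8-b(1+4\vartheta_{k-1}).$$

Using (4.1) again, we obtain

$$\|z_k\|^2+\frac b2\bigl\|y_k+(1+4\vartheta_{k-1})y_{k-1}\bigr\|^2\simeq\frac\phi{16}\|y_k-y_{k-1}\|^2.$$

Summation and (4.5) give $\phi\Sigma/8\ge N-O(\sqrt N)$.

*Case $\phi\ge2$.* Let $\eta$ be the cosine of the angle between $y_{k-1}$ and $y_k$. In (4.6) take $\lambda=\frac12$ and $\chi=\tau_{k-1}+y_{k-1}^Ty_k/(2\|y_{k-1}\|^2)$. Then

$$1\le\tfrac14\bigl(1+(\phi-1)\eta^2\bigr)\|y_k\|^2-\phi\chi^2\|y_{k-1}\|^2\le\tfrac\phi8(1+|\eta|)\|y_k\|^2.$$

By (4.5),

$$\frac{\sigma_{k-1}+\sigma_k}2\ge(1+|\eta|)\|y_{k-1}\|\|y_k\|\ge\frac8\phi\,\frac{\|y_{k-1}\|}{\|y_k\|}\ge\frac8\phi\Bigl(1+\log\frac{\|y_{k-1}\|}{\|y_k\|}\Bigr).$$

The logarithms telescope, and $c_0\le\|y_k\|\le\sqrt{12N}$. Hence $\Sigma\ge8N/\phi-O(\log N)$. ■

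**Theorem 4.3.** *For $1/3<\phi<1$, and in particular for every $\omega>1$, the worst case over all dimensions of the unrestarted algorithm with exact line searches satisfies*

$$\frac{32}{4\phi+9(1-\phi)^2}<C(\phi)\le U(\phi).\tag{4.8}$$

**Proof.** The upper bound follows from Proposition 3.1. For the lower bound take

$$\lambda=\chi_0=\frac{2+3\varepsilon}8\in\Bigl(\frac14,\frac12\Bigr),\qquad\chi_1=\frac\varepsilon{2\lambda}\in(\varepsilon,1).$$

The three coefficients in (4.7) are then $\beta$, $-\nu$ and $-\beta$, where

$$\beta=\frac{4\phi+9\varepsilon^2}{32}\ge\frac19,\qquad\nu=\chi_1(1-\chi_1)+(\chi_1-\varepsilon)>0.$$

Consequently

$$\beta\sigma_k\simeq1+E_k,\tag{4.9}$$

where

$$E_k=\bigl(\|z_k\|^2-1\bigr)+\nu\,\vartheta_{k-1}^2\|y_{k-1}\|^2+\frac\beta2\bigl(\|S_k-S_{k-1}\|^2-\|y_k-y_{k-1}\|^2\bigr).$$

All three terms of $E_k$ are nonnegative, so $C(\phi)\ge1/\beta$. To obtain strict inequality we show that three consecutive $E_k$ cannot vanish.

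Suppose that $E_1=E_2=E_3=0$ in a configuration of length $4$. Then $\vartheta_0=\vartheta_1=\vartheta_2=0$, so $g_0,\dots,g_3$ have equal norms. The vectors

$$z_k=\lambda g_{k-1}+(1-2\lambda)g_k+\lambda g_{k+1},\qquad k=1,2,$$

have norm $1$. By (C1), both equal the point $z$ of least norm in the affine hull of the $g_j$. Hence the vectors $v_j=g_j-z$, $0\le j\le3$, are orthogonal to $z$, have equal norms, and satisfy

$$v_{k-1}+v_{k+1}=2\xi v_k\quad(k=1,2),\qquad\xi=1-\frac1{2\lambda}\in(-1,0).$$

Taking norms in $v_{k\pm1}=2\xi v_k-v_{k\mp1}$ gives $v_k^Tv_{k\mp1}=\xi\|v_k\|^2$. Thus $y_0,y_1,y_2$ have a common norm $Y>0$. Since also $y_0+y_2=2\xi y_1$, the same argument gives

$$y_0^Ty_1=y_1^Ty_2=\xi Y^2,\qquad y_0^Ty_2=(2\xi^2-1)Y^2.$$

The matrix $(S_i^TS_j-y_i^Ty_j)_{0\le i,j\le2}$ is positive semidefinite by (C2). It annihilates $(1,-1,0)^T$ and $(0,1,-1)^T$ because $E_1=E_2=0$. All its entries are therefore equal, and their value is $-\xi Y^2$ because $S_0^TS_1=0$. Hence

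$$\sigma_2=(1-\xi)Y^2,\qquad S_2^TS_0=-(1+2\xi)\sigma_2.$$

On the other hand $h_2=g_2-\frac\varepsilon2y_1$, so

$$g_2^Th_2=-y_2^Th_2=\tfrac12(1+\varepsilon\xi)Y^2,\qquad h_2^Ty_0=\tfrac12\bigl(1+(2-\varepsilon)\xi\bigr)Y^2.$$

Now (C5) requires $(1+\varepsilon\xi)(1+2\xi)=1+(2-\varepsilon)\xi$. This is $\varepsilon\xi(1+\xi)=0$, a contradiction.

The Gram matrices of configurations of length $4$ with total decrease at most $96$ form a compact set, on which $E_1+E_2+E_3$ is continuous. So $E_1+E_2+E_3\ge\delta$ on this set, for some $\delta>0$ depending only on $\phi$.

Split a configuration with $\Sigma\le12N$ into $\lfloor N/4\rfloor$ consecutive blocks of length $4$. At most $N/8$ blocks have total decrease above $96$, and the weights equal $1$ on all but $O(\sqrt N)$ blocks. By (4.9),

$$\beta\Sigma\ge(1+\delta/8)N-O(\sqrt N).$$

Proposition 4.1 gives $C(\phi)\ge\min\{12,(1+\delta/8)/\beta\}>1/\beta$. ■

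## 5. Comparisons and discussion

Table 1 lists the constants given by Theorems 4.1–4.3.

**Table 1.** Worst-case constants with exact line searches and no restarts. Larger is faster.

| $\omega$ | $\phi$ | Three variables | All dimensions |
|---|---|---|---|
| $2/3$ | $2$ | $4$ | $C=4$ |
| $1$ (Hestenes–Stiefel) | $1$ | $8$ | $C=8$ |
| $7/5$ | $7/9$ | $72/7$ | $9<C\le72/7$ |
| $2$ | $2/3$ | $12$ | $96/11<C\le12$ |
| $5$ | $5/9$ | $9$ | $8<C\le9$ |

**Corollary 5.1.** *Assume exact line searches and no restarts, and take the worst case over all dimensions. For each fixed $\omega>1/2$, the following hold for all sufficiently large $\kappa$.*

*(i) If $1<\omega\le5$, the convergence factor is strictly smaller than for $\omega=1$.*

*(ii) If $\omega\notin(8/7,5)$, the convergence factor is strictly larger than for $\omega=7/5$.*

*(iii) The convergence factor for $\omega=7/5$ is strictly smaller than that of the subspace Newton algorithm.*

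**Proof.** The left side of (4.8) is at least $8$ for $0<\varepsilon\le4/9$, that is, for $1<\omega\le5$. With Theorem 4.2 this gives (i). It equals $9$ at $\omega=7/5$, so $C(7/9)>9$. Since $U\le9$ for $\omega\notin(8/7,5)$, Propositions 3.1 and 3.2 give (ii) and (iii). ■

The optimum in three variables balances the two runs of Proposition 3.1. Run (a) has a double small eigenvalue and becomes faster as $\omega$ increases. Run (b) has a double large eigenvalue, appears for $\omega>1$, and becomes slower as $\omega$ increases. Their constants agree at $\omega=2$.

Part (iii) shows that closeness to the Newton direction is not the right criterion for the worst-case rate. The subspace Newton algorithm takes, at every iteration, the best approximation to the Newton direction in the Hessian norm. Its guarantee is nevertheless worse than that of a fixed $\omega$ that uses no second derivatives.

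These results concern worst cases as $\kappa\to\infty$. They do not cover inexact line searches or restarts, and restarts can give much faster local convergence. In particular, they do not conflict with the numerical experiments of [2].

## 6. Conclusions

With exact line searches, the parameter $\omega$ of TTSCAL moves the direction through the memoryless Broyden class. Without restarts, and for large condition numbers, the conjugate gradient value $\omega=1$ does not give the best worst-case local rate. In three variables the best value is $\omega=2$, which raises the constant from $8$ to $12$. Uniformly in the dimension, $\omega=7/5$ raises it above $9$. We have not determined whether $C(\phi)=U(\phi)$ for $1/3<\phi<1$. Equality at $\phi=2/3$ would make $\omega=2$ the best value over all dimensions.
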